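# SEQUENTIAL BAYESIAN ESTIMATION OF LINEAR MODELS WITHOUT EXCHANGE OF PRECISIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $N$ Bayesian agents on a connected undirected network who estimate the parameters of a Gaussian linear model with a Gaussian prior. Their regressors and noise covariances are private, with an arbitrary but commonly known joint distribution. In each step an agent (a) takes a measurement, (b) applies Bayes' rule exactly, and (c) sends its neighbors only its posterior mean. We prove that the estimates always have the same limit as the estimate of a fusion center. For a single batch of data whose total precision has expected trace $J$, the mean squared gap after $t$ steps is $O(N^2J/t^2)$, and this order is attained in high dimension. For streaming data with bounded precisions, the gap measured in the fusion center's precision vanishes on average over time with no excitation condition. Under collective excitation this average is $O(1/t)$, which is optimal in general. An agent's entire posterior then also approaches that of the fusion center in Kullback-Leibler divergence, provided that its own regressors are exciting or that the total precisions per step are conditionally i.i.d. Collective excitation alone does not suffice for this.

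**Index Terms**— Distributed estimation, Bayesian learning, private precision, information aggregation

## 1. INTRODUCTION

This paper asks whether agents that exchange estimates must also say how reliable the estimates are. Wang and Djurić [1] considered a linear model in which each agent alone knows its regressors and noise covariance. They noted the difficulty of applying Bayes' rule at every step. Instead, they used running consensus [2] on information vectors and precision matrices to approach the posterior of a fusion center. The efficient estimator of [3] also circulates matrices, while primal-dual methods such as [4] avoid them through specially designed, non-Bayesian updates.

Bayesian agents who exchange posterior means eventually agree [5], but agreement need not pool their information [6]. Pooling is known for Gaussian signals with *commonly known* precisions. In that case all updates are linear, and a single batch of data is pooled in finitely many steps [7, 8]. It is also known for a binary state and conditionally independent signals, where the mean is the whole belief [9]. With finitely many states and actions and bounded signals, most of the information in a large network is lost [10]. The guarantees of [11, 12] compare agents with sums of local predictors.

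Private precisions fall outside these results. An estimate is no longer a sufficient statistic, the updates are nonlinear, and the fusion center's estimate is not a sum of local terms. We show that exact Bayesian agents succeed nevertheless.

- Their estimates have the fusion center's limit for every distribution of the precisions (Theorem 1).
- For one batch of data with integrable precisions, the worst-case gap over networks and dimensions has order $N^2J/t^2$ once $t\ge N-1$ (Theorem 2 and Proposition 1).
- For streams with bounded precisions, the estimates are efficient on average over time, at the optimal order under collective excitation (Theorem 3). The latter result extends to private noise densities that are smooth and strongly log-concave (Theorem 5).
- With bounded precisions, an agent also learns the fusion center's covariance, which nobody transmits. This holds if its own regressors are exciting, or if the total precisions are exciting and conditionally i.i.d. (Theorem 4). It can fail otherwise (Proposition 2).

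Our main tool is an identity that expresses the agents' errors as a correlation between their disagreements and the measurement noise. Testing an error against a sum of privately known functions is the idea behind Ostrovsky's separability criterion [13] and the analysis in [11]. Bounding disagreement by martingale increments goes back to [14]. Proposition 1 adapts the span arguments of [15, 16], with the span restriction derived from Bayes' rule. Theorem 4 uses a variant of batch means [17].

Section 2 gives the model and Section 3 the updating rule. Section 4 contains the convergence results, Section 5 two examples that delimit them, and Section 6 closing remarks.

## 2. PROBLEM STATEMENT

Agents $A_1,\dots,A_N$, $N\ge2$, are the vertices of a connected undirected graph. The parameter $\theta\in\mathbb R^K$ has prior $\mathcal N(0,I)$. Any nondegenerate Gaussian prior reduces to this by an affine change of variables. At time $t\ge1$, agent $A_i$ observes
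$$y_i[t]=H_i[t]\theta+w_i[t].\tag{1}$$

We call the collection of all regressors $H_i[t]$ and noise covariances $\Sigma_i\succ0$ the *design*. It is random and independent of $\theta$, and it may be arbitrarily dependent across agents and time. Given the design and $\theta$, the $w_i[t]$ are independent with laws $\mathcal N(0,\Sigma_i)$. A zero regressor means that no measurement is taken. The graph and the distribution of the design are commonly known, but only $A_i$ observes $\Sigma_i$ and $H_i[t]$.

Define
$$P_i[t]=H_i[t]^\top\Sigma_i^{-1}H_i[t],\qquad Q_i[t]=\sum_{\tau\le t}P_i[\tau],\qquad \eta_i[t]=\sum_{\tau\le t}H_i[\tau]^\top\Sigma_i^{-1}y_i[\tau],$$
and put $\nu_i[t]=\eta_i[t]-Q_i[t]\theta$. Given the design, the processes $\nu_i$ are independent of each other and of $\theta$. They have independent centered Gaussian increments, and $\nu_i[t]$ has covariance $Q_i[t]$.

Let $\mathcal G_t$ be the σ-field generated by the design and all measurements up to time $t$. The fusion center's belief is the law of $\theta$ given $\mathcal G_t$. It equals $\beta_{fc}[t]=\mathcal N(\mu[t],C[t])$, where
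$$D[t]=I+\sum_iQ_i[t],\qquad C[t]=D[t]^{-1},\qquad \mu[t]=C[t]\sum_i\eta_i[t].\tag{2}$$
By martingale convergence, $\mu[t]\to\mu_\infty=\mathbb E[\theta\mid\mathcal G_\infty]$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|x\|_A^2=x^\top Ax$.

## 3. DISTRIBUTED ESTIMATION

Let $\mathcal F_i[t]$ be generated by $\Sigma_i$, the regressors and measurements of $A_i$ up to time $t$, and the messages of its neighbors up to time $t-1$. The belief $\beta_i[t]$ of $A_i$ is the law of $\theta$ given $\mathcal F_i[t]$. Its message is
$$z_i[t]=\mathbb E[\theta\mid\mathcal F_i[t]],\qquad z_i[0]=0.\tag{3}$$
A message thus has $K$ entries, compared with $K(K+3)/2$ in [1]. The belief is generally a Gaussian mixture, and we make no claim that (3) is easy to compute.

We measure performance through $e_i[t]=\mu[t]-z_i[t]$ and
$$\varepsilon_i[t]=\mathbb E|e_i[t]|^2,\qquad \Delta_i[t]=\mathbb E\|e_i[t]\|^2_{D[t]},\qquad v[t]=\max_i\mathbb E|\mu_\infty-z_i[t]|^2 .$$
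Here $\Delta_i[t]/2$ is the expected Kullback-Leibler (KL) divergence between $\mathcal N(z_i[t],C[t])$ and $\beta_{fc}[t]$. By orthogonality,
$$\mathbb E|\theta-z_i[t]|^2=\mathbb E\operatorname{tr}C[t]+\varepsilon_i[t].\tag{4}$$
Both (4) and $v[t]$ are nonincreasing in $t$, and $v[t]\le\max_i\mathbb E|\theta-z_i[t]|^2\le K$.

Some results use the following conditions. The precisions are *bounded* if $P_i[t]\preceq LI$ almost surely for a constant $L$ and all $i,t$. A sequence of positive semidefinite matrices $X[t]$ is *exciting* if, for some $\alpha>0$ and all $s\ge0$, $b\ge1$,
$$\mathbb P\Big(\sum_{\tau=s+1}^{s+b}X[\tau]\succeq\alpha bI\Big)\ge1-\alpha^{-1}e^{-\alpha b}.\tag{5}$$
Bounded i.i.d. matrices with a positive definite mean are exciting, by Hoeffding's inequality. *Collective excitation* means that $P[t]=\sum_iP_i[t]$ is exciting. It does not require that any agent can identify $\theta$ alone.

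## 4. ANALYSIS

We begin with two orthogonality properties.

**Lemma 1** *Fix $k$ and $t$. Let $z=\mathbb E[\theta\mid\mathcal F]$, where $Q_k[t]$ and $\eta_k[t]$ are $\mathcal F$-measurable. Then $\mathbb E\|\theta-z\|^2_{Q_k[t]}\le K$, and $(\theta-z)^\top(\eta_k[t]-Q_k[t]z)$ is integrable with mean zero.*

*Proof:* Drop the indices. The conditional mean minimizes $\mathbb E[\|\theta-x\|_Q^2\mid\mathcal F]$ over $\mathcal F$-measurable $x$. For $x=Q^+\eta$, with $Q^+$ the pseudoinverse, the loss is $\nu^\top Q^+\nu$. Its mean is $\mathbb E\operatorname{rank}Q\le K$, which proves the first claim.

The product in the second claim equals $(\theta-z)^\top\nu+\|\theta-z\|_Q^2$. Since $\nu$ lies in the range of $Q$, the first term is bounded in absolute value by $\|\theta-z\|_Q(\nu^\top Q^+\nu)^{1/2}$. The product is therefore integrable. Its mean is zero because $\eta-Qz$ is $\mathcal F$-measurable. □

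**Lemma 2** *If $A_j$ and $A_k$ are neighbors and $0\le S<T$, then*
$$\mathbb E\Big|\sum_{t=S+1}^T(z_j[t]-z_k[t])\Big|^2=\sum_{t=S+1}^T\mathbb E|z_j[t]-z_k[t]|^2\le v[S].\tag{6}$$

*Proof:* Let $\mathcal H_t$ be generated by the messages of both agents up to time $t$, and let $x_t=\mathbb E[\theta\mid\mathcal H_t]$. Since $\mathcal H_{t-1}\subset\mathcal F_j[t]\cap\mathcal F_k[t]$, both $z_j[t]$ and $z_k[t]$ have conditional mean $x_{t-1}$ given $\mathcal H_{t-1}$. Their differences are thus martingale differences, which gives the equality.

The σ-field generated by $\mathcal H_{t-1}$ and $z_j[t]$ lies in both $\mathcal H_t$ and $\mathcal F_j[t]$. Hence
$$z_j[t]-x_{t-1}=\mathbb E\big[x_t-x_{t-1}\mid\mathcal H_{t-1},z_j[t]\big],$$
and likewise for $k$. The difference of two orthogonal projections has norm at most one, so $\mathbb E|z_j[t]-z_k[t]|^2\le\mathbb E|x_t-x_{t-1}|^2$. The sum of these terms over $t>S$ is at most $\mathbb E|\mu_\infty-x_S|^2\le\mathbb E|\mu_\infty-z_j[S]|^2$. □

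The first theorem needs no moment, independence or excitation condition on the design.

**Theorem 1** *For every distribution of the design and every $i$, $z_i[t]\to\mu_\infty$ almost surely and in mean square.*

*Proof:* The martingale $z_i[t]$ converges in both senses to $\mathbb E[\theta\mid\mathcal F_i[\infty]]$. By (6) and connectivity, these limits equal one vector $z$. We show that $u=\mu_\infty-z$ vanishes.

Applying Lemma 1 with $\mathcal F=\mathcal F_k[\infty]$ for every $k$, and then Jensen's inequality, gives
$$\mathbb E\|u\|_{D[t]}^2\le\mathbb E\|\theta-z\|^2_{D[t]}\le(N+1)K .$$
By monotone convergence, $u$ lies almost surely in the subspace $V=\{x:\sup_t\|x\|_{D[t]}<\infty\}$, which depends only on the design.

By (2), $D[t](\mu[t]-z)=\sum_k(\eta_k[t]-Q_k[t]z)-z$. Lemma 1 and $\mathbb E(\theta-z)^\top z=0$ therefore give
$$\mathbb E\,(\theta-z)^\top D[t](\mu[t]-z)=0.$$
Conditioning on $\mathcal G_\infty$ replaces $\theta-z$ by $u$. With $r_t=\mu_\infty-\mu[t]$, we obtain $\mathbb E\|u\|^2_{D[t]}=\mathbb E\,u^\top D[t]r_t$. Let $\tilde r_t$ be the $D[t]$-orthogonal projection of $r_t$ on $V$. Since $u\in V$, the Cauchy–Schwarz inequality yields
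$$\mathbb E|u|^2\le\mathbb E\|u\|_{D[t]}^2\le\mathbb E\|\tilde r_t\|_{D[t]}^2.\tag{7}$$

Now condition on the design. If $V=\{0\}$, then $\tilde r_t=0$. Otherwise let the columns of $B$ be a basis of $V$. The matrices $G_t=B^\top D[t]B$ increase to a finite limit $G_\infty$. We have $C[s]\succeq BG_s^{-1}B^\top$ for all $s$, so $C_\infty=\lim_sC[s]\succeq BG_\infty^{-1}B^\top$. As $r_t$ is centered with covariance $C[t]-C_\infty$, the conditional mean of $\|\tilde r_t\|^2_{D[t]}$ is
$$\operatorname{tr}\big(G_t^{-1}B^\top D[t](C[t]-C_\infty)D[t]B\big)\le\dim V-\operatorname{tr}(G_\infty^{-1}G_t).$$
This is at most $K$ and tends to zero. Dominated convergence in (7) gives $u=0$. □

In particular, all agents are consistent whenever the fusion center is. Our rates come from the next lemma.

**Lemma 3** *Suppose that $J[T]=\mathbb E\operatorname{tr}\sum_kQ_k[T]$ is finite. For every $i$ and $0\le S<T$,*
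$$\sum_{t=S+1}^T\Big(\varepsilon_i[t]+\sum_k\mathbb E\|e_k[t]\|^2_{Q_k[t]}\Big)\le(N-1)\sqrt{v[S]\,J[T]}.\tag{8}$$

*Proof:* Fix $t\le T$ and suppress it. Put $\lambda_k=\eta_k-Q_k\mu=\mathbb E[\nu_k[T]\mid\mathcal G_t]$. By (2), $\sum_k\lambda_k=\mu$.

Lemma 1, after conditioning on $\mathcal G_t$, gives $\mathbb E\,e_k^\top(\lambda_k+Q_ke_k)=0$. Also $\mathbb E\,e_i^\top z_i=0$. Thus
$$\mathbb E\|e_k\|^2_{Q_k}=-\mathbb E\,e_k^\top\lambda_k,\qquad \varepsilon_i=\mathbb E\,e_i^\top\mu=\sum_k\mathbb E\,e_i^\top\lambda_k .$$
Adding these relations and using $e_i-e_k=z_k-z_i$ gives the identity
$$\varepsilon_i[t]+\sum_k\mathbb E\|e_k[t]\|^2_{Q_k[t]}=\sum_k\mathbb E\,(z_k[t]-z_i[t])^\top\nu_k[T].\tag{9}$$

Take a spanning tree rooted at $i$. For $k\ne i$, let $p(k)$ be the parent of $k$, and let $\bar\nu_k$ be the sum of $\nu_l[T]$ over the subtree rooted at $k$. Then $\mathbb E|\bar\nu_k|^2\le J[T]$. Summed over $t$, the right side of (9) equals
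$$\sum_{k\ne i}\mathbb E\Big[\bar\nu_k^\top\sum_{t=S+1}^T\big(z_k[t]-z_{p(k)}[t]\big)\Big].$$
By (6), each of these $N-1$ terms is at most $\sqrt{v[S]J[T]}$. □

**Theorem 2** *Suppose that measurements are taken only at $t=1$ and that $J=\mathbb E\operatorname{tr}P[1]<\infty$. Then, in every dimension $K$ and for all $i$ and $t\ge1$,*
$$\varepsilon_i[t]\le21\,(N-1)^2J/t^2.\tag{10}$$

*Proof:* Here $v[t]=\max_i\varepsilon_i[t]$ for $t\ge1$, and each $\varepsilon_i[t]$ is nonincreasing. Put $a=(N-1)\sqrt J$. We have $v[1]\le v[0]=\mathbb E\operatorname{tr}(I-C[1])\le J\le a^2$.

For $t\ge2$ take $S=\lfloor t/2\rfloor$, so that $S(t-S)\ge2t^2/9$. By (8) and induction,
$$v[t]\le\frac{a\sqrt{v[S]}}{t-S}\le\frac{\sqrt{21}\,a^2}{S(t-S)}\le\frac{21a^2}{t^2}.\qquad\square$$

We turn to streaming data. In the rest of this section, implied constants depend only on $N$, the dimensions, $L$ and $\alpha$.

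**Theorem 3** *Let the precisions be bounded. Then, for every $i$,*
$$\frac1T\sum_{t=T+1}^{2T}\Delta_i[t]\to0\qquad(T\to\infty).\tag{11}$$
*Under collective excitation, this average is $O(1/T)$, and at individual times $\Delta_i[t]=O(t^{-1/2})$.*

*Proof:* Since $e_i=e_k+(z_k-z_i)$ and $Q_k[t]\preceq LtI$,
$$\|e_i\|_{D[t]}^2\le|e_i|^2+2\sum_k\|e_k\|_{Q_k[t]}^2+2Lt\sum_k|z_k-z_i|^2.\tag{12}$$
By (6) and the triangle inequality along a path, $\sum_{t>T}\mathbb E|z_k[t]-z_i[t]|^2\le(N-1)^2v[T]$. Also $J[2T]\le2NKLT$. Combining (8) and (12), we get
$$\sum_{t=T+1}^{2T}\Delta_i[t]=O\big(\sqrt{Tv[T]}+Tv[T]\big).\tag{13}$$
Theorem 1 gives $v[T]\to0$, which proves (11).

Assume collective excitation. Then $D[t]\succeq\alpha tI$ outside an event of exponentially small probability. Since $C[t]\preceq I$ and $\mathbb E|e_i[t]|^4\le16\,\mathbb E|\theta|^4$, it follows that
$$\mathbb E|C[t]|^2=O(t^{-2}),\qquad \varepsilon_i[t]\le\frac{\Delta_i[t]}{\alpha t}+O(e^{-\alpha t/2}).\tag{14}$$
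As $v\le K$, (13) shows that $\Delta_i[t]=O(1)$ for some $t\in(T,2T]$. At that time (4) is $O(1/T)$, so $v[2T]=O(1/T)$. By monotonicity $v[T]=O(1/T)$, and hence (13) is $O(1)$. This proves the second claim, and with (14) it gives
$$\sum_{t/2\le s\le t}\varepsilon_i[s]=O(1/t).\tag{15}$$

Finally, $C[s]-C[t]=C[s](D[t]-D[s])C[t]$. For $t/2\le s\le t$, the monotonicity of (4) therefore implies $\varepsilon_i[t]\le\varepsilon_i[s]+O((t-s)/t^2)$. Averaging over $t-\sqrt t<s\le t$ and using (15) yields
$$\varepsilon_i[t]=O(t^{-3/2}).\tag{16}$$
The last claim follows from $D[t]\preceq(1+NLt)I$. □

No strategy can improve the order $1/T$ in general. For $j\ne i$, the estimate of $A_i$ at time $t$ cannot depend on $w_j[t]$. Conditioning on all other inputs gives
$$\Delta_i[t]\ge\mathbb E\operatorname{tr}(P_j[t]C[t])\ge\frac{\mathbb E\operatorname{tr}P_j[t]}{1+NLt}.$$
This is the counterpart for estimation of the propagation limit in [18].

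We next show that the whole posterior is recovered. An agent can read the covariance $C[t]$ from the fluctuations of its own estimates.

**Theorem 4** *Let the precisions be bounded, and suppose that either*

*(a) $P_i[t]$ is exciting, or*

*(b) $P[t]$ is exciting and is i.i.d. in time conditionally on some hidden random variable.*

*Then*
$$\mathbb E\,D_{KL}\big(\beta_i[t]\,\|\,\beta_{fc}[t]\big)+\mathbb E\,D_{KL}\big(\beta_{fc}[t]\,\|\,\beta_i[t]\big)=O(t^{-1/3}).\tag{17}$$

Case (a) allows the other agents' precisions to vary arbitrarily within the bound. Case (b) includes time-invariant private $H_i$ and $\Sigma_i$ with $\sum_iP_i\succeq\alpha I$.

*Proof:* Both cases imply collective excitation. We construct an $\mathcal F_i[t]$-measurable estimate of $tC[t]$ for large $t$.

*Step 1: a grid.* Let $b=\lfloor t^{1/2}\rfloor$ and $n=\lfloor t^{1/3}\rfloor$. Consider the grids $t_0<\dots<t_n$ with spacing $b$ and $t-b<t_n\le t$. There are $b$ of them, and they are disjoint and contained in $[t/2,t]$. By (15), one of them satisfies
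$$\sum_{r=0}^n\varepsilon_i[t_r]=O(1/(bt)).\tag{18}$$

Put $R_r=Q_i[t_r]-Q_i[t_{r-1}]$. Let $\Omega$ be the event that $D[t_0]\succeq\alpha t_0I$ and, in case (a), that $R_r\succeq\alpha bI$ for all $r$. It depends only on the design. By (5), the probability of its complement decays faster than every power of $t$. On $\Omega$, for $t_0\le s\le s'\le t$,
$$|C[s]|=O(1/t),\qquad|C[s]-C[s']|=O((s'-s)/t^2).\tag{19}$$

*Step 2: an ideal estimate.* Define $X_r=tb^{-1/2}(\mu[t_r]-\mu[t_{r-1}])$. In case (b) let $Y_r=X_r$. In case (a) let
$$Y_r=b^{1/2}\big(R_r^{+}(\eta_i[t_r]-\eta_i[t_{r-1}])-\mu[t_{r-1}]\big).$$
Set $M=n^{-1}\sum_{r=1}^nX_rY_r^\top$, and condition on a design in $\Omega$. The pairs $(X_r,Y_r)$ are jointly Gaussian martingale differences with respect to $\mathcal G_{t_r}$, so they are independent. Their covariances are $O(1)$. Hence the entries of $M$ have conditional variance $O(1/n)$.

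In case (a), $b^{-1/2}Y_r$ equals $\theta-\mu[t_{r-1}]$ plus independent noise. It is also orthogonal to $\theta-\mu[t_r]$. The conditional mean of $X_rY_r^\top$ is therefore $tC[t_{r-1}]$, which by (19) is $tC[t]+O(nb/t)$.

In case (b), the conditional mean of $M$ is
$$\frac{t^2}{nb}\big(C[t_0]-C[t_n]\big)=(tC[t_0])\,\bar P\,(tC[t_n]),\qquad\bar P=\frac{D[t_n]-D[t_0]}{nb}.$$
This differs from $tC[t]=(tC[t])(D[t]/t)(tC[t])$ by $O(nb/t+|\bar P-D[t]/t|)$. The conditional i.i.d. assumption gives $\mathbb E|\bar P-D[t]/t|^2=O(1/(nb))$.

Since $nb/t\le t^{-1/6}$, in both cases
$$\mathbb E\big[1_\Omega|M-tC[t]|^2\big]=O(t^{-1/3}).\tag{20}$$

*Step 3: the agent's estimate.* Let $\hat M$ be obtained from $M$ by replacing $\mu$ with $z_i$ throughout. It is $\mathcal F_i[t]$-measurable. The replacement changes each of $X_r$ and $Y_r$ by at most $\delta_r=tb^{-1/2}(|e_i[t_r]|+|e_i[t_{r-1}]|)$. Put
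$$\delta^2=\frac1n\sum_r\delta_r^2,\qquad \sigma^2=\frac1n\sum_r(|X_r|+|Y_r|)^2 .$$
Then $|\hat M-M|\le\sigma\delta+\delta^2$, and (18) gives $\mathbb E\delta^2=O(t/(nb^2))=O(1/n)$. By Chebyshev's inequality, $\sigma$ exceeds a suitable constant with probability $O(1/n)$. Together with (20), this yields
$$\mathbb E\min\{1,|\hat M-tC[t]|^2\}=O(t^{-1/3}).$$

Project $\hat M$ on a ball of constant radius that contains $tC[t]$ on $\Omega$, and call the result $\tilde M$. Off $\Omega$ we still have $|tC[t]|\le t\sqrt K$. Therefore
$$\mathbb E|\tilde M-tC[t]|^2=O(t^{-1/3}).\tag{21}$$

*Step 4: the divergence.* Suppress $t$. Let $(\mu',C')$ be a conditionally independent copy of $(\mu,C)$ given $\mathcal F_i$, and put $D'=C'^{-1}$. The belief $\beta_i$ is the conditional average of $\mathcal N(\mu',C')$. KL divergence is convex in each argument. The left side of (17) is thus at most the expected symmetrized divergence between the two Gaussians, which is
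$$\tfrac12\,\mathbb E\Big[\operatorname{tr}\big(D(C'-C)D'(C'-C)\big)+\|\mu-\mu'\|^2_{D+D'}\Big].$$
Both $D$ and $D'$ are at most $(1+NLt)I$. Moreover, $\mathbb E|\mu-\mu'|^2=2\varepsilon_i[t]$ and $\mathbb E|C-C'|^2\le2\,\mathbb E|C-\tilde M/t|^2$. Now (16) and (21) prove (17). □

The last theorem shows that the rate for the means does not depend on Gaussian noise.

**Theorem 5** *In (1), let the noise of $A_i$ have density proportional to $e^{-f_i}$, where the function $f_i$ replaces $\Sigma_i$ as private information. Suppose that, for some $L\ge1$,*

- *$L^{-1}I\preceq\nabla^2f_i\preceq LI$, and $\nabla^2f_i$ is $L$-Lipschitz;*
- *$|H_i[t]|\le L$, and $\sum_iH_i[t]^\top H_i[t]$ is exciting.*

*Then, with $\mu[t]=\mathbb E[\theta\mid\mathcal G_t]$, every agent satisfies $T^{-1}\sum_{t=T+1}^{2T}\varepsilon_i[t]=O(T^{-2})$.*

*Proof:* Define $Q_k$, $D$, $C$ and $\Delta_i$ from $P_k[t]=H_k[t]^\top H_k[t]$. Lemma 2, (12) and (14) remain valid. Let
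$$g_k(x)=\sum_{\tau\le t}H_k[\tau]^\top\nabla f_k\big(y_k[\tau]-H_k[\tau]x\big)$$
be the score of $A_k$, and put $\nu_k[t]=g_k(\theta)$ and $\lambda_k=\mathbb E[\nu_k[t]\mid\mathcal G_t]$. Given the design and $\theta$, the $\nu_k$ again have independent centered increments of bounded variance. The posterior score has mean zero, so $\sum_k\lambda_k=\mu$.

Since $g_k(z_k)$ is square integrable and $\mathcal F_k[t]$-measurable, $\mathbb E\,e_k^\top g_k(z_k)=0$. Since $\nabla g_k\preceq-Q_k/L$, this gives
$$L^{-1}\,\mathbb E\|e_k\|_{Q_k}^2\le-\mathbb E\,e_k^\top g_k(\mu).$$

The Brascamp–Lieb inequality [19] implies that a density proportional to $e^{-f}$, with $\nabla^2f\succeq A\succ0$ for a constant matrix $A$, has covariance at most $A^{-1}$. The fusion center's covariance is thus at most $LC[t]$. Taylor expansion about $\mu$ gives $|\lambda_k-g_k(\mu)|=O(t\operatorname{tr}C[t])$, which is $O(1)$ in mean square by (14).

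Consequently (9) holds as an inequality, with $Q_k/L$ on the left and an extra term $O(\sum_k\varepsilon_k[t]^{1/2})$ on the right. Let $W=\sum_i\sum_{t=T+1}^{2T}\Delta_i[t]$. The derivation of (13), together with (14) and Cauchy–Schwarz, now gives
$$W=O\big(\sqrt{Tv[T]}+Tv[T]+\sqrt{W+1}\big),$$
so $W=O(1+Tv[T])$. The fusion center's mean squared error is $O(1/t)$. As in Theorem 3, it follows first that $v[T]=O(1/T)$ and then that $W=O(1)$. The claim follows from (14). □

## 5. EXAMPLES

We return to Gaussian noise. On a path with commonly known precisions, a batch of data is pooled exactly by time $N$, by the argument for trees in [8]. The first example shows that with private precisions no such bound holds uniformly in $K$, and that (10) is sharp.

**Proposition 1** *Let the graph be a path with $N\ge2$ agents, and let $t\ge N-1$. There are a dimension $K$ and a single-batch design with $0<J<\infty$ for which every agent has $\varepsilon_i[t]\ge10^{-5}(N-1)^2J/t^2$.*

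*Proof:* Put $\ell=\lceil t/(N-1)\rceil$ and $m=2\ell$. Then $\ell+1\le m\le4t/(N-1)$.

*An interpolation formula.* The Fejér kernel $F(\phi)=\sin^2(m\phi/2)/(m^2\sin^2(\phi/2))$ is a trigonometric polynomial of degree $m-1$, with $F(0)=1$ and mean $1/m$. Let $\phi_j=j\pi/(2m)$ for $0\le j<4m$. Then $\sum_jF(\phi_j)=4$. Also, the alternating sum over these points of any trigonometric polynomial of degree below $2m$ is zero. With $a_j=(-1)^{j+1}F(\phi_j)$, every polynomial $q$ of degree at most $m$ therefore satisfies
$$q(1)=\sum_{j\ge1}a_jq(\cos\phi_j),\qquad\sum_{j\ge1}|a_j|=3.\tag{22}$$
Since $m$ is even, $a_{2m}=0$.

*The design.* Split $\mathbb R^K$, $K=2n$, into $n$ coordinate planes. Give each plane a type $j\ge1$ with $a_j\neq0$, so that the frequency of type $j$ tends to $|a_j|/3$ as $n\to\infty$. On a plane of type $j$, let $\Pi_\pm$ project on the unit vector $(\cos(\phi_j/2),\pm\sin(\phi_j/2))$. Conjugate both projections by the same Haar-distributed orthogonal matrix. The two end agents measure with
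$$H_1=\sqrt{80}\,m\,\Pi_+,\qquad H_N=\sqrt{80}\,m\,\Pi_-,$$
and identity noise covariances. Nobody else measures.

Then $J=160m^2n$. On a plane of type $j$, the eigenvalues of $D[1]$ are $1+160m^2\cos^2(\phi_j/2)$ and $1+160m^2\sin^2(\phi_j/2)$. Both exceed $40$, because $j\notin\{0,2m\}$ and $\sin(\pi/(4m))\ge1/(2m)$. Hence $\operatorname{tr}C[1]\le n/20$.

*Where the estimates lie.* The joint law is invariant when an orthogonal matrix acts on all vectors by multiplication and on $\Pi_\pm$ by conjugation. By induction on time, we may take each estimate to be an exactly equivariant function of its agent's information. Indeed, averaging any version of (3) over the orthogonal group produces such a version.

For an interior agent, let $U$ be the span of the vectors it has seen. For an end agent, let $U$ be the smallest subspace that contains these vectors and is invariant under its projection. The reflection equal to $I$ on $U$ and $-I$ on $U^\perp$ fixes the agent's information. It thus fixes the estimate, which must lie in $U$.

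Let $\mathcal K_p$ be spanned by products of at most $p$ factors $\Pi_\pm$ applied to $y_1[1]$ and $y_N[1]$. Suppose that all estimates up to time $s$ lie in $\mathcal K_p$. The space $U_\pm=\mathcal K_p+\Pi_\pm\mathcal K_p$ is invariant under $\Pi_\pm$. By induction on $d\ge1$, an agent at distance at least $d$ from $A_N$ has its estimate at time $s+d$ in $U_+$. The same holds with $A_1$ and $U_-$. The end agents therefore stay in $U_+$ and $U_-$ for $N-1$ steps, and all estimates in that period lie in $U_++U_-=\mathcal K_{p+1}$. Starting from $s=p=0$, we get $z_i[t]\in\mathcal K_\ell$.

*The error.* Condition on the rotation and use the coordinates of the planes. Each plane carries an independent standard Gaussian vector $\omega\in\mathbb R^6$, formed by its components of $\theta$, $w_1[1]$ and $w_N[1]$. On a plane of type $j$, an alternating product of $p\ge1$ projections has $(2,2)$ entry $(-\cos\phi_j)^{p-1}(1-\cos\phi_j)/2$.

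Fix any $z\in\mathcal K_\ell$. On every plane of type $j$, the second coordinate of $\theta-z$ has the form $c_j^\top\omega$. By the formula just given, the entry of $c_j$ that multiplies the second coordinate of $\theta$ is $q(\cos\phi_j)$, for a single polynomial $q$ with $\deg q\le m$ and $q(1)=1$.

By the law of large numbers, the sum of $\omega\omega^\top$ over the planes of type $j$ is at least $(1-\rho_n)(n|a_j|/3)I$ for all $j$, where $\rho_n\in[0,1]$ tends to zero in probability. By (22) and Cauchy–Schwarz, simultaneously for all $z\in\mathcal K_\ell$,
$$|\theta-z|^2\ge(1-\rho_n)\frac n3\sum_{j\ge1}|a_j|\,q(\cos\phi_j)^2\ge(1-\rho_n)\frac n9 .$$
For large $n$ we thus have $\mathbb E|\theta-z_i[t]|^2\ge n/10$. By (4), $\varepsilon_i[t]\ge n/20=J/(3200m^2)$, and the bound on $m$ completes the proof. □

The second example shows that Theorem 4 needs more than collective excitation.

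**Proposition 2** *There is a design with $N=2$, $K=1$, $P_2[t]=0$ and $1\le P_1[t]\le8$ for which neither term in (17) tends to zero for $A_2$.*

*Proof:* Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{1/4,1/2\}$. Set $C[0]=1$ and, for $t\ge1$,
$$C[t]=\sum_{\tau>t}\frac{\xi_{\lceil\log_2\tau\rceil}}{\tau(\tau-1)},\qquad P_1[t]=\frac1{C[t]}-\frac1{C[t-1]} .$$
Then $1/4\le tC[t]\le1/2$, which gives $1\le P_1[t]\le8$. Agent $A_1$ announces $\mu[t]$. Given the design, the increments of $\mu$ are independent with laws $\mathcal N(0,C[\tau-1]-C[\tau])$.

Let $t=2^r$. Then $tC[t]=\sum_{l\ge1}2^{-l}\xi_{r+l}$ is uniform on $[1/4,1/2]$ and independent of $\xi_1,\dots,\xi_r$. The variances of the increments at times $2,\dots,t$ depend only on $\xi_1,\dots,\xi_r$. The variance of the first increment is at least $1/2$, and it depends on the later $\xi$'s only through the term $C[t]\le1/(2t)$. The joint law of $tC[t]$ and the information of $A_2$ is therefore within $O(1/t)$ in total variation of a product law.

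Two Gaussians whose variances differ by a factor of at least $3/2$ are at total variation distance at least $2c$, whatever their means, for an absolute constant $c>0$. So any given belief is at distance at least $c$ either from all Gaussians with $tC[t]\in[0.25,0.3]$ or from all those with $tC[t]\in[0.45,0.5]$. Each interval has probability $1/5$. The expected distance between $\beta_2[t]$ and $\beta_{fc}[t]$ is thus at least $c/5-O(1/t)$. Pinsker's inequality completes the proof. □

## 6. CONCLUSION

In a Gaussian linear model with a Gaussian prior, Bayesian agents on a connected undirected network reach the fusion center's limiting estimate without disclosing their regressors or noise covariances. For a batch of data, private precisions replace a finite convergence time set by the network with a worst-case gap of order $N^2J/t^2$. For bounded and collectively exciting streams, the time-averaged error keeps the order imposed by propagation delay. Under either condition of Theorem 4, an agent recovers the fusion center's uncertainty as well. We do not know whether the order $1/t$ in Theorem 3 holds at every individual time, or whether the exponent in (17) is optimal.
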